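# When Permutation Invariance Justifies Parameter Sharing in Multi-Agent Reinforcement Learning: A Sharp Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter sharing and mean-field approximation are usually motivated by permutation invariance, but their guarantees require much more. We determine what invariance itself implies. Consider any permutation-invariant cooperative problem with $N$ agents and a fixed horizon, and decentralized policies whose action probabilities are bounded below. Rewards may be discontinuous, and transitions may be arbitrarily correlated. When all agents share a policy, one deviating agent changes the return by $O(N^{-1/2})$. We prove that every heterogeneous team is asymptotically equivalent to its average policy **if and only if this influence is $o(N^{-1/2})$**. In particular, parameter sharing is asymptotically optimal whenever the shared return has a uniform limit. Even when the criterion fails, $K$ distinct policies lose only $O(K^{-1/2})$, uniformly in the numbers of agents and observations, and this rate is tight. We also determine the exact dependence of the minimax sample complexity on $N$.

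## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), the joint spaces grow exponentially with the number of agents. For homogeneous agents, the usual remedy is to give everyone the same policy and to model the population by a mean field. Li et al. (2021) proposed permutation invariance as the principle behind this remedy. They show that an invariant Markov decision process (MDP) has an invariant optimal joint policy. They then restrict to shared local policies and analyze policy optimization in a mean-field limit.

The restriction does not follow from the first statement. An invariant joint policy can correlate the agents, and a shared local policy cannot. If the team is paid for splitting exactly in half between two actions, then two policies earn $1$ and one policy earns $O(N^{-1/2})$. When, then, does permutation invariance justify parameter sharing, and what should replace sharing when it does not?

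Existing answers give sufficient conditions within particular models. They assume convexity (Sanjari and Yüksel, 2021), or continuous interaction through empirical averages together with conditionally independent noise (Gu et al., 2021; Mondal et al., 2022; Sanjari et al., 2024; Braun et al., 2026). Several of these results also compete with centralized control. Our benchmark is the best *decentralized* team. For this benchmark we assume nothing about the environment beyond invariance, and we prove three results.

- **A necessary and sufficient condition.** The mean-field approximation is valid exactly when one agent's influence is $o(N^{-1/2})$ (Theorem 1). The condition involves only shared policies, yet it controls all heterogeneous teams.
- **A universal substitute for full sharing.** Every team can be compressed to $K$ policies at a cost of $O(K^{-1/2})$, without knowledge of the environment (Theorem 2). The rate is optimal. Without action noise, $\Omega(N)$ policies can be necessary (Theorem 4).
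- **The sample complexity.** With a $d$-dimensional local policy space and an $L$-Lipschitz shared return, learning takes $\Theta(\min\{L,\sqrt N\}^d)$ episodes (Theorem 3).

The closest probabilistic results concern non-interactive models. Han and Niles-Weed (2024) bound the divergence between a randomly permuted product measure and its i.i.d. counterpart by a constant. Daskalakis et al. (2016) approximate sums of independent categorical variables using two moments, with errors that grow with the number of categories. We need errors that tend to zero, hold against an adaptive environment, and do not depend on the number of observations. Sharing within a few groups was studied empirically by Christianos et al. (2021).

Several ideas come from elsewhere. The first-order influence bound is familiar in game theory (Al-Najjar and Smorodinsky, 2000). Theorem 1 resembles the noise-sensitivity criterion of Benjamini et al. (1999), and its proof follows the pattern of backward uniqueness for the heat equation. Theorem 2 combines monomer–dimer arguments (Heilmann and Lieb, 1972) with the chi-squared method (Dai et al., 2017). One lower bound uses a version of the theorem of Friedgut et al. (2002).

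**Notations.** We write $[N]=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$. The norm $\|\cdot\|$ is the maximum norm. The subscripts $-i$ and $-ij$ delete entries from a tuple.

## 2 Problem Setup

There are $N\ge2$ agents, a horizon $H$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, and a finite observation set $\mathcal O$ of any size. At each step the environment draws all $N$ observations from a kernel that may depend on the entire joint past. Each agent then acts, using its own history and private randomness. The expected team reward given the joint trajectory is a function $R$ with values in $[0,1]$.

We assume only *permutation invariance*: relabeling the agents changes neither the kernels nor $R$. This covers the finite-horizon version of the model of Li et al. (2021), started from an exchangeable state. It also covers hidden states, common noise, and observations of the population.

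A local trajectory is $\tau=(o_1,a_1,\dots,o_t,a_t)$ with $0\le t\le H$. We identify a local policy with its *plan* (von Stengel, 1996),
$$\pi[\tau]=\prod_{s\le t}\pi(a_s\mid o_1,a_1,\dots,o_s).$$
Plans are exactly the nonnegative functions with $\pi[\emptyset]=1$ and $\sum_a\pi[\tau oa]=\pi[\tau]$. A convex combination of plans amounts to privately drawing one of them at the start. A *direction* is a real function $w$ with $w[\emptyset]=0$ and $\sum_aw[\tau oa]=w[\tau]$.

The return of a team $\boldsymbol\pi=(\pi_1,\dots,\pi_N)$ is
$$J(\boldsymbol\pi)=\sum_{\boldsymbol\tau}W(\boldsymbol\tau)R(\boldsymbol\tau)\prod_{i=1}^N\pi_i[\tau_i],\tag{1}$$
where the sum is over complete joint trajectories and $W$ is the product of the observation probabilities. Thus $J$ is a symmetric multilinear form, and we also evaluate it on directions. The *average policy* and the *shared return* are
$$\bar\pi=\frac1N\sum_i\pi_i,\qquad F(\pi)=J(\pi,\dots,\pi).$$

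For $0\le\delta\le1/|\mathcal A|$, let $\Pi_\delta$ be the convex set of plans with all action probabilities at least $\delta$. Softmax policies with bounded energies belong to such a set with $\delta>0$, as do $\epsilon$-greedy policies.

Unless stated otherwise, $\delta>0$, and $C$ and the constants in $O(\cdot)$ are at most $\delta^{-cH}$ for an absolute constant $c$. In particular, **they do not depend on $N$, $K$, $|\mathcal O|$ or the environment**.

Put $\beta=\delta^H/2$, and let $\pi^0$ be the uniform policy. Every $\pi\in\Pi_\delta$ satisfies $\pi[\tau]\ge2\beta$. Direct substitution gives
$$\pi+w\in\Pi_{\delta/2}\quad\text{for every direction with }\|w\|\le\beta/2,\tag{2}$$
$$\pi=\beta\pi^0+(1-\beta)\pi^\circ\quad\text{for a plan }\pi^\circ\ge\beta.\tag{3}$$

**Definition 1.** The *mean-field gap* and the *normalized influence* are
$$\mathrm{Gap}_\delta=\max_{\boldsymbol\pi\in\Pi_\delta^N}|J(\boldsymbol\pi)-F(\bar\pi)|,$$
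$$\mathrm{Inf}_\delta=\sqrt N\max_{\pi\in\Pi_\delta,\ \pi'\in\Pi_0}|J(\pi',\pi,\dots,\pi)-F(\pi)|.$$

The best shared policy in $\Pi_\delta$ is within $\mathrm{Gap}_\delta$ of the best team in $\Pi_\delta^N$. Since $DF(\pi)[w]=NJ(w,\pi,\dots,\pi)$, the normalized influence is the size of the shared policy gradient divided by $\sqrt N$. The next proposition shows that it is always bounded.

**Proposition 1.** For $1\le k\le\min\{4,N\}$, directions $w_1,\dots,w_k$ and policies $\pi_{k+1},\dots,\pi_N\in\Pi_\delta$,
$$|J(w_1,\dots,w_k,\pi_{k+1},\dots,\pi_N)|\le CN^{-k/2}\prod_s\|w_s\|.$$

Invariance also makes every change that preserves the average policy a second-order effect.

**Proposition 2.** If the directions $v_1,\dots,v_N$ sum to zero, then
$$\frac{d}{dt}J(\boldsymbol\pi+t\boldsymbol v)\Big|_{t=0}=-\frac1N\sum_{i<j}J(v_i-v_j,\ \pi_i-\pi_j,\ \boldsymbol\pi_{-ij}).\tag{4}$$
Consequently, for $\boldsymbol\pi,\boldsymbol\sigma\in\Pi_\delta^N$,
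$$|J(\boldsymbol\pi)-J(\boldsymbol\sigma)|\le C\Big(\sqrt N\,\|\bar\pi-\bar\sigma\|+\frac1N\sum_i\|\pi_i-\sigma_i\|\Big).\tag{5}$$

## 3 Mean-Field Compression of a Team

We compress a team $\boldsymbol\pi\in\Pi_\delta^N$ to $K\le N$ policies, called *roles*. Assume $\delta<1/|\mathcal A|$, since otherwise $\Pi_\delta$ is a single point.

**• Role Sampling.** Split the agents into $K$ groups whose sizes differ by at most one. Let $\omega_k\le2/K$ be the fraction of agents in group $k$. Each group copies a randomly chosen member of the original team.

**• Mean Correction.** Sampling moves the average policy by about $K^{-1/2}$, while the environment can detect a move of order $N^{-1/2}$. We therefore restore the average exactly, one history at a time.

> **Algorithm 1: Role compression**
>
> Draw $j_1,\dots,j_K$ independently and uniformly from $[N]$. Set $\sigma_k[\emptyset]=1$. For each $(\tau,o)$, in order of increasing length:
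>
> 1. Write $\pi_j(a\mid\tau o)=\delta+(1-|\mathcal A|\delta)q_j(a)$.
> 2. Compute $X_a=\sum_k\omega_k\sigma_k[\tau]q_{j_k}(a)$ and $Y_a=\frac1N\sum_j\pi_j[\tau]q_j(a)$.
> 3. Define a distribution $q'_k$ as follows. Draw $a\sim q_{j_k}$. With probability $(1-Y_a/X_a)_+$, replace it by an action $b$ drawn proportionally to $(Y_b-X_b)_+$.
> 4. Set $\sigma_k(a\mid\tau o)=\delta+(1-|\mathcal A|\delta)q'_k(a)$.
>
> Output the team $\boldsymbol\sigma$ in which group $k$ uses $\sigma_k$.

**Proposition 3.** The roles lie in $\Pi_\delta$ and satisfy $\sum_k\omega_k\sigma_k=\bar\pi$. For every $\tau$,
$$\mathbb E\sum_k\omega_k(\sigma_k[\tau]-\pi_{j_k}[\tau])^2\le C/K.$$

For $K=1$ the output is the shared policy $\bar\pi$.

## 4 Optimality of Parameter Sharing

**Theorem 1 (Sharp criterion).** There is $\alpha>0$, depending only on $\delta$ and $H$, such that every permutation-invariant environment satisfies
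$$\mathrm{Gap}_\delta\le8\,\big(\mathrm{Inf}_{\delta/2}+N^{-1}\big)^\alpha,\qquad
\mathrm{Inf}_\delta\le C\big(\mathrm{Gap}_{\delta/2}^{1/4}+N^{-1/2}\big).$$
Hence, along any sequence of environments with $N\to\infty$, fixed $H$ and $\mathcal A$, and arbitrary observation sets,
$$\mathrm{Gap}_\delta\to0\ \text{ for all }\delta>0\quad\Longleftrightarrow\quad\mathrm{Inf}_\delta\to0\ \text{ for all }\delta>0.$$

So a heterogeneous team can gain a constant only when the shared policy gradient reaches its largest possible order, $\sqrt N$. The theorem is meant asymptotically: our exponent is $\alpha=e^{-C}$, and we do not claim that it is optimal.

One consequence is that the existence of a mean-field limit already implies its validity.

**Corollary 1.** Fix $\mathcal O,\mathcal A,H$. If the shared returns $F_N$ converge uniformly on $\Pi_{\delta/4}$ to some $F_\infty$, then
$$\max_{\boldsymbol\pi\in\Pi_\delta^N}|J_N(\boldsymbol\pi)-F_\infty(\bar\pi)|\to0.$$
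Any maximizer of $F_\infty$ on $\Pi_\delta$, shared by all agents, is asymptotically optimal in $\Pi_\delta^N$.

The even-split example has $F_\infty=0$, so the corollary fails for $\delta=0$. The next result needs no condition on the influence.

**Theorem 2 (Few roles always suffice).** For every $\boldsymbol\pi\in\Pi_\delta^N$, every $K\le N$ and every permutation-invariant environment, Algorithm 1 satisfies
$$\mathbb E\,|J(\boldsymbol\pi)-J(\boldsymbol\sigma)|\le C/\sqrt K.$$

Thus $C/\varepsilon^2$ policies suffice for $\varepsilon$-optimality, however many agents and observations there are.

We now turn to learning. In each episode the learner runs a team in $\Pi_\delta^N$ and observes the joint trajectory and a reward in $[0,1]$. It must return a team that is $\varepsilon$-optimal in $\Pi_\delta^N$, with probability at least $2/3$. Let
$$d=(|\mathcal A|-1)\sum_{t=1}^H|\mathcal O|^t|\mathcal A|^{t-1}$$
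be the dimension of the space of plans.

**Theorem 3 (Sample complexity).** Fix $\mathcal O,\mathcal A,H$, $0<\delta<1/|\mathcal A|$ and $0<\varepsilon\le1/4$. The constants in this theorem may depend on all of them. Consider all permutation-invariant environments whose shared return is $L$-Lipschitz on $\Pi_{\delta/2}$, where $1\le L\le\infty$. Once $\min\{L,\sqrt N\}$ exceeds a constant, the minimax number of episodes is
$$\Theta\big(\min\{L,\sqrt N\}^{\,d}\big).$$

For bounded $L$, the complexity is independent of the number of agents. Under invariance alone, it is $\Theta(N^{d/2})$.

***Proof Sketch.*** For Theorem 1, move from the shared policy to the team while keeping the average fixed. By (4), the return approximately follows a backward heat equation in the average policy, at length scale $N^{-1/2}$. Such equations are unstable in general. Here the return is analytic at that scale, so a discrepancy of size $a$ can grow only at rate $Ca\log(1/a)$. A small discrepancy therefore stays small.

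For Theorem 2, assign the policies to the agents at random. Given the past, the assignment is a weighted random matching. We compute its marginals to accuracy $O(1/N)$. The predictions of the next action under the two teams then differ by $O(1/(NK))$ in mean square. Summing over the $NH$ actions gives relative entropy $O(1/K)$.

Theorem 3 follows from Theorem 1, inequality (5) and a packing argument. Complete proofs are in the appendix.

## 5 Lower Bounds

Let $\mathrm{Loss}_K$ be the optimal return in $\Pi_\delta^N$ minus the optimal return among its teams with at most $K$ distinct policies.

**Theorem 4.** The following hold with two actions.

1. For each $\delta\in(0,1/2)$ there is $c>0$ such that, for every $N$, some one-step invariant environment has $\mathrm{Loss}_K\ge c/\sqrt K$ for all $K\le cN$.
2. For each even $H$, each $\delta\in[0,1/2]$ and each $N$, some invariant environment has
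$$\mathrm{Loss}_K\ge\tfrac18\big(1-\sqrt{K/N}\big)-2N(4\delta)^{H/4}\quad\text{for all }K.$$

Part 1 shows that the rate in Theorem 2 is optimal. With $K=1$, it also shows that influence of order $N^{-1/2}$ can make parameter sharing lose a constant.

Part 2 with $\delta=0$ shows that noiseless teams can need $\Omega(N)$ roles, already at horizon two. For $0<\delta\le1/8$, take $N=\lfloor(4\delta)^{-H/4}/64\rfloor$. Then every $K\le N/4$ loses at least $1/32$. So the constant in Theorem 2 must be $\delta^{-\Omega(H)}$.

## 6 Conclusion

For decentralized policies with action noise, the mean-field approximation of an invariant system is valid exactly when single-agent influence is $o(N^{-1/2})$. Without that condition, a bounded number of roles still suffices, at the optimal rate $K^{-1/2}$. These results concern approximation and sample complexity, and they do not give a computationally efficient learner. The best exponent in Theorem 1 remains open.

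# Supplementary Material

## A Proofs in Section 2

**Proof of Proposition 1.** Scale so that $\|w_s\|=2\beta$. Then $\rho_s^\pm=\pi^0\pm w_s/2$ are plans, and $w_s=\rho_s^+-\rho_s^-$.

By (3), each agent $j>k$ can be implemented as follows. It draws a label, equal to each $s\in[k]$ with probability $\beta/k$ and to $0$ otherwise. With label $0$ it plays $\pi_j^\circ$. With label $s$ it plays $\rho_s^+$ or $\rho_s^-$ according to a fair coin.

Condition on the labels, and let $n_s$ agents have label $s$. Consider these agents together with agent $s$. By symmetry, the return is a $[0,1]$-valued function of how many of them play $\rho_s^+$, for $s\in[k]$. The quantity to be bounded is the integral of this function against
$$\bigotimes_{s=1}^k\big(\mathrm{Law}(B_s+1)-\mathrm{Law}(B_s)\big),\qquad B_s\sim\mathrm{Bin}(n_s,1/2).$$
By unimodality, this signed measure has total variation norm
$$\prod_s2\max_x\Pr(B_s=x)\le\prod_s2(n_s+1)^{-1/2}.$$
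By Chernoff's bound, all $n_s$ are at least $\beta(N-k)/(2k)$, except with probability $O(N^{-2})$. Averaging over the labels proves the claim. ∎

**Proof of Proposition 2.** Since $v_i=\frac1N\sum_j(v_i-v_j)$, the derivative is
$$\sum_iJ(v_i,\boldsymbol\pi_{-i})=\frac1N\sum_{i\ne j}J(v_i-v_j,\pi_j,\boldsymbol\pi_{-ij}).$$
Pairing $(i,j)$ with $(j,i)$ gives (4).

For (5), differentiate along the segment from $\boldsymbol\pi$ to $\boldsymbol\sigma$. Split each velocity $\sigma_i-\pi_i$ into the common part $\bar\sigma-\bar\pi$ and a remainder. Proposition 1 with $k=1$ bounds the contribution of the common part. The remainders sum to zero, so (4) and Proposition 1 with $k=2$ bound theirs. ∎

## B Proofs in Section 3

**Proof of Proposition 3.** Step 4 gives $\sigma_k\in\Pi_\delta$. Suppose the average is correct at $\tau$. Then $\sum_aX_a=\sum_aY_a$, and step 3 moves the excess of $X$ over $Y$ onto the deficit. Hence $\sum_k\omega_k\sigma_k[\tau]q_k'=Y$, and the average is correct at every $\tau oa$.

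Define
$$\mathcal E(\tau)=\sum_k\omega_k\frac{(\sigma_k[\tau]-\pi_{j_k}[\tau])^2}{\sigma_k[\tau]},$$
which dominates the error in the statement. Let $m_k$ be the total replacement probability in step 3. The action probabilities of $\sigma_k$ and $\pi_{j_k}$ differ by at most $m_k$, and $\sigma_k[\tau oa]\ge\delta\sigma_k[\tau]$. Therefore
$$\mathcal E(\tau oa)\le\frac2\delta\Big(\mathcal E(\tau)+\sum_k\omega_k\sigma_k[\tau]m_k^2\Big).$$

Put $X_b^0=\sum_k\omega_k\pi_{j_k}[\tau]q_{j_k}(b)$. Cauchy–Schwarz gives $\sum_{b:X_b>0}(X_b-X_b^0)^2/X_b\le\mathcal E(\tau)$. Note that $X_b>0$ implies $Y_b>0$. By Jensen's inequality,
$$\sum_k\omega_k\sigma_k[\tau]m_k^2\le\sum_{b:X_b>Y_b}\frac{(X_b-Y_b)^2}{X_b}\le2\mathcal E(\tau)+2\sum_{b:Y_b>0}\frac{(X_b^0-Y_b)^2}{Y_b}.$$
The variable $X_b^0$ has mean $Y_b$ and variance at most $2Y_b/K$. Thus
$$\mathbb E\,\mathcal E(\tau oa)\le\frac2\delta\big(3\,\mathbb E\,\mathcal E(\tau)+4|\mathcal A|/K\big).$$
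Iterate from $\mathcal E(\emptyset)=0$. ∎

## C Proofs in Section 4

### C.1 The sharp criterion

**Lemma 1.** Let $\boldsymbol\pi\in\Pi_{\delta/2}^N$, and let $w$ be a direction with $\|w\|\le1$. For complex $z$ with $|z|\le1/C$,
$$|J(\pi_1+zw,\dots,\pi_N+zw)|\le e^{CN|z|^2}.$$

**Proof.** The ratios $p_a=(\pi_i+zw)[\tau oa]/(\pi_i+zw)[\tau]$ sum to one. Each is within $C|z|$ of $\pi_i(a\mid\tau o)\ge\delta/2$. Hence $|p_a|\le\operatorname{Re}p_a+C|z|^2$, and so $\sum_a|p_a|\le1+C|z|^2$. Take absolute values in (1), and sum out actions and observations from the last step backward. The result is at most $(1+C|z|^2)^{NH}$. ∎

**Proof of Theorem 1, first inequality.** Put $\eta=(\mathrm{Inf}_{\delta/2}+1/N)^{1/2}$. We may assume $\eta<1$ and $N\ge C$. Otherwise the claim is trivial for small enough $\alpha$.

Fix $\boldsymbol\pi\in\Pi_\delta^N$ and set $v_i=\pi_i-\bar\pi$. Let $\mathcal B$ be the set of plans within distance $\beta/4$ of $\bar\pi$. For $t\in[0,1]$ and $m\in\mathcal B$, define
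$$\Psi(t,m)=J(m+tv_1,\dots,m+tv_N),\qquad U(t,m)=\Psi(t,m)-F(m).$$
By (2), all these teams lie in $\Pi_{\delta/2}^N$. We have $|U|\le1$ and $U(0,\cdot)=0$, and we must bound $U(1,\bar\pi)$. Below, $w$ ranges over directions with $\|w\|\le1$.

*Step 1: the shared return has small curvature.* Let $\phi(s)=F(m+sw/\sqrt N)$ for $|s|\le1$. Since $2\beta w$ is a difference of two plans, $|\phi'|\le C\,\mathrm{Inf}_{\delta/2}\le C\eta^2$. Proposition 1 gives $|\phi'''|\le C$. Expanding $\phi'(\eta)$ around zero yields
$$N^{-1}|D^2F(m)[w,w]|=|\phi''(0)|\le C\eta.$$

*Step 2: a differential inequality.* Write $\boldsymbol\rho=(m+tv_i)_i$. Then
$$D_m^2\Psi[w,w]=\sum_{i\ne j}J(w,w,\boldsymbol\rho_{-ij}).$$
Up to order, any two of the tuples $\boldsymbol\rho_{-ij}$ differ in at most two entries. By Proposition 1 with $k=3$, any two summands therefore differ by $O(N^{-3/2})$. So each summand is within $O(N^{-3/2})$ of their average. On the other hand, (4) gives
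$$\partial_t\Psi=-\frac tN\sum_{i<j}J(v_i-v_j,v_i-v_j,\boldsymbol\rho_{-ij}).$$
Together with Step 1 and $N^{-1/2}\le\eta$, this proves
$$|\partial_tU(t,m)|\le\frac1N\max_w|D_m^2U(t,m)[w,w]|+C\eta.\tag{6}$$

*Step 3: a barrier.* Let $\Lambda=\log(1/\eta)\le\frac12\log N$. For a constant $b>0$ chosen below, set
$$y(t,m)=e^{-bt}\Lambda\,\big(1-4\|m-\bar\pi\|/\beta\big).$$
We claim that $|U|<e^{2-y}$ on $[0,1]\times\mathcal B$.

Otherwise, by compactness, there is a first time $t>0$ at which equality holds at some $m$. Write $y=y(t,m)$. Since $|U|\le1$, we have $2\le y\le\Lambda$. Since $t$ is the first such time,
$$|\partial_tU(t,m)|\ge b\,y\,e^{2-y}.\tag{7}$$
If $\|m'-m\|\le\beta/(4\Lambda)$, then $y(t,m')\ge y-1>0$. Hence $m'\in\mathcal B$ and $|U(t,m')|\le e^{3-y}$.

Consider the polynomial $\varphi(z)=U(t,m+zw/\sqrt N)$ on the disc $|z|\le\sqrt y$. Because $N\ge C$ and $y\le\Lambda\le\log N$, the preceding bound applies on the real diameter, and Lemma 1 applies on the whole disc. So for some $C_0\ge1$,
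$$|\varphi|\le e^{3-y}\ \text{ on the diameter},\qquad|\varphi|\le e^{3-y}e^{C_0y}\ \text{ on the disc}.$$

The two-constants theorem (Ransford, 1995, Chapter 4) bounds $\log|\varphi|$ by the average of its boundary bounds, weighted by harmonic measure. In either half-disc, the arc has harmonic measure at most $\frac4\pi\arctan(|z|/\sqrt y)\le2|z|/\sqrt y$ at $z$. Hence
$$|\varphi(z)|\le e^{3-y}\exp(2C_0\sqrt y\,|z|).$$
Cauchy's estimate on the circle $|z|=1/(C_0\sqrt y)$ gives $|\varphi''(0)|\le Cye^{-y}$.

Also $\eta\le e^{-y}$. So (6) gives $|\partial_tU(t,m)|\le C_1ye^{-y}$, where $C_1$ does not depend on $b$. Taking $b=C_1$ contradicts (7) and proves the claim. At $(1,\bar\pi)$, the claim reads
$$|J(\boldsymbol\pi)-F(\bar\pi)|\le e^2\eta^{\,e^{-b}}.$$
This is the first inequality, for any $\alpha\le e^{-b}/2$. ∎

**Proof of Theorem 1, second inequality.** Put $g=\mathrm{Gap}_{\delta/2}\le1$. We may assume $g>0$, since any upper bound on the gap can be used in its place. Fix $\pi\in\Pi_\delta$ and $\pi'\in\Pi_0$, and let $w=\pi'-\pi$.

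Let $m$ be a plan within $\beta/4$ of $\pi$, and let $n=\lfloor N/2\rfloor$. For $0\le z\le\beta^2/16$, form a team from $n$ pairs $m\pm\sqrt z\,w$, adding one copy of $m$ if $N$ is odd. This team lies in $\Pi_{\delta/2}^N$ and has average $m$. So its return $G(z)$ satisfies $|G(z)-G(0)|\le g$.

Each pair enters $J$ as $J(m,m,\cdot)-zJ(w,w,\cdot)$. Thus $G$ is a polynomial with $G'(0)=-nJ(w,w,m,\dots,m)$. Proposition 1 with $k=4$ gives $|G''|\le C$. Taylor's formula at $z=\beta^2\sqrt g/16$ now yields $|G'(0)|\le C\sqrt g$.

It follows that $\phi(s)=F(\pi+sw/\sqrt N)$ satisfies $|\phi''|\le C\sqrt g$ on $[0,\beta\sqrt N/4]$. Since $0\le\phi\le1$, every positive $h$ in this interval gives
$$\sqrt N\,|J(w,\pi,\dots,\pi)|=|\phi'(0)|\le1/h+C\sqrt g\,h.$$
Take $h=\min\{g^{-1/4},\beta\sqrt N/4\}$. ∎

**Proof of Corollary 1.** A uniformly convergent sequence of continuous functions on a compact set is equicontinuous. For $\pi\in\Pi_{\delta/2}$ and $\|w\|\le1$, let $\phi(s)=F_N(\pi+sw/\sqrt N)$. For fixed $h>0$ and large $N$, (2) and Proposition 1 give
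$$|\phi'(0)|\le|\phi(h)-\phi(0)|/h+Ch.$$
Let $N\to\infty$ and then $h\to0$. This shows that $\mathrm{Inf}_{\delta/2}\to0$, and Theorem 1 applies. ∎

### C.2 Compression to few roles

In this subsection, inner products and $p$-norms on $\mathbb R^N$ use the uniform probability measure on $[N]$. Scalar functions act coordinatewise.

Let $n\ge1$ satisfy $\theta=1-n/N\ge\beta/2$. Let $\ell_1,\dots,\ell_n\in[\beta,1/\beta]^N$ satisfy $\langle\ell_i,1\rangle=1$. Give each injection $\kappa:[n]\to[N]$ the weight $\prod_i\ell_{i\kappa(i)}$, and let $Z$ be the average weight. Draw $\kappa$ proportionally to its weight. Let $M_{ij}=\Pr(\kappa(i)=j)$, and let $h_j$ be the probability that column $j$ is unused. Put
$$x=h/\theta,\quad r_i=\langle\ell_i,x\rangle,\quad u_i=\ell_i-1,\quad\bar u=\frac1N\sum_{i\le n}u_i,\quad\zeta=\|\bar u\|_2^2+\frac1N.$$

**Lemma 2.**

(a) $\sum_j|M_{ij}-\ell_{ij}x_j/(Nr_i)|\le C/N$ for every $i$.

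(b) $Z\le e^C$.

(c) $\|x-1\|_2^2\le C\zeta$. Moreover, if $\langle u,1\rangle=0$ and $\|u\|\le1/\beta$, then
$$\langle u,x\rangle=-\frac1N\sum_i\langle u,u_i\rangle\big(1-\langle u_i,x\rangle\big)+O(\zeta).$$

(d) If $\|\bar u\|_2\le\beta^3/8$, then the matrix $(\langle u_i,u_{i'}\rangle/N)_{i,i'}$ has operator norm at most $1-\beta/4$.

**Proof.** We have $\langle x,1\rangle=1$, so $r_i\in[\beta,1/\beta]$. Exchanging two columns gives $h_j\le\beta^{-2}h_{j'}$, so $\beta^2\le x\le\beta^{-2}$.

(a) Let $h^i$ be the vector $h$ for the system without row $i$. Then $M_{ij}$ is proportional to $\ell_{ij}h^i_j$.

We claim that $h\le h^i$. Take a matching of all rows that avoids column $j$, and a second matching of all rows except $i$. In their union, the component of $j$ is a path, possibly trivial. Each row on the path is entered by an edge of the second matching and left by an edge of the first. Exchange the two matchings along the path. This preserves the rows that each covers and the product of their weights, and it makes the second matching avoid $j$. The map is injective, which proves $h_j\le h^i_j$.

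Also $\sum_j(h^i_j-h_j)=1$. So the vectors $(\ell_{ij}h_j^i)_j$ and $(\ell_{ij}h_j)_j$ differ by total mass at most $1/\beta$. The second has mass $\theta Nr_i\ge\beta^2N/2$. Normalizing proves (a).

(b) Jensen's inequality gives $r_i\log r_i\le\langle\ell_i,x\log x\rangle$. By (a), $\log r_i\le\sum_jM_{ij}\log x_j+C/N$. Since $\sum_iM_{ij}=1-\theta x_j$,
$$\sum_i\log r_i\le\sum_j\log x_j-\theta\sum_jx_j\log x_j+\frac{Cn}N\le\frac{Cn}N,$$
again by Jensen's inequality. So some row $i$ has $\log r_i\le C/N$. The ratio of $Z$ to its value without that row is
$$\frac{\sum_j\ell_{ij}h_j^i}{N-n+1}\le r_i+\frac CN\le e^{C/N}.$$
Deleting a row increases $\theta$, so we may repeat this until no row remains.

(c) Sum (a) over the rows and divide by $x$. This gives
$$\frac1x=\theta+\frac1N\sum_i\frac{\ell_i}{r_i}+e=1+\bar u+\frac1N\sum_i\Big(\frac1{r_i}-1\Big)\ell_i+e,\qquad\|e\|_1\le\frac CN.\tag{8}$$
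Let $\psi(t)=(t-1)^2/t$, which is convex. The inner product of (8) with $1-x$ gives
$$\langle1,\psi(x)\rangle=\langle\bar u,1-x\rangle+\frac1N\sum_i\psi(r_i)+O(1/N).$$
By Jensen's inequality, $\frac1N\sum_i\psi(r_i)\le\langle1-\theta+\bar u,\psi(x)\rangle$. Therefore
$$\theta\beta^2\|x-1\|_2^2\le\theta\langle1,\psi(x)\rangle\le C\|\bar u\|_2\|x-1\|_2+C/N.$$
This proves the first assertion, and hence $|r_i-1|\le C\sqrt\zeta$. For the second, take the inner product of the first equality in (8) with $u$. Then apply $1/t=2-t+\psi(t)$ to $x$ and to each $r_i=1+\langle u_i,x\rangle$.

(d) The matrix is positive semidefinite. Suppose its largest eigenvalue $\lambda$ is at least $1/2$. There is a vector $y$ in the span of the $u_i$ with $\|y\|_2=1$ and $\lambda y=\frac1N\sum_i\langle u_i,y\rangle u_i$. It satisfies $\langle y,1\rangle=0$ and $\|y\|\le2\beta^{-2}$. By Jensen's inequality,
$$\lambda=\frac1N\sum_i\langle\ell_i,y\rangle^2\le\langle1-\theta+\bar u,y^2\rangle\le1-\theta+2\beta^{-2}\|\bar u\|_2\le1-\beta/4.\qquad∎$$

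**Proof of Theorem 2.**

*Step 1: reduction.* By symmetry, we may assign the policies of either team to the agents by a uniform random permutation. By (3), we may also let each agent independently be *passive* with probability $\beta$. Passive agents play $\pi^0$. Active agents play the residual plan $\pi^\circ$ of their assigned policy.

By Chebyshev's inequality, at least $\beta N/2$ agents are passive, except with probability $C/N$. Fix such a passive set and regard it as part of the environment. The $n$ active agents receive their plans through a uniform injection $\kappa:[n]\to[N]$. The case $n=0$ is trivial.

From now on, $\pi_j,\sigma_k,\bar\pi$ denote residual plans. Their values and action probabilities lie in $[\beta,1]$. Passing to residuals is affine, so the average identity and the error bound of Proposition 3 still hold.

Let $P$ and $\widetilde P$ be the laws of the joint trajectory under $\boldsymbol\pi$ and $\boldsymbol\sigma$. Let $Q$ be its law when all active agents play $\bar\pi$. By Pinsker's inequality, it suffices to prove
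$$\mathbb E\,\mathrm{KL}(P\|\widetilde P)\le C/K.$$
In all expectations below, the trajectory has law $P$ and is **independent of $\boldsymbol\sigma$**.

*Step 2: predicting the next action.* Within each time step, reveal the active agents' actions one at a time. There are at most $NH$ such *moves*. Fix a move, and let $\tau_i$ be the trajectory completed so far by active agent $i$. Define
$$\ell_\tau(j)=\pi_j[\tau]/\bar\pi[\tau],\qquad u_\tau=\ell_\tau-1,\qquad\Gamma(\tau,\tau')=\langle u_\tau,u_{\tau'}\rangle.$$
The environment's probabilities cancel in likelihood ratios. So the posterior law of $\kappa$ is the law in Lemma 2 with rows $\ell_{\tau_i}$, and the density of $P$ with respect to $Q$ on the past is $Z$.

Put $f(\tau)=\langle u_\tau,x\rangle$. Then $|f|\le C\sqrt\zeta$ and $1+f\in[\beta,1/\beta]$. Suppose agent $i$ is about to act on observation $o$. By Lemma 2(a), its action has conditional law
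$$p(a)=\bar p(a)\,\frac{1+f(\tau_ioa)}{1+f(\tau_i)}+O(1/N),\qquad\bar p(a)=\bar\pi(a\mid\tau_io).\tag{9}$$
In particular, $|p(a)-\bar p(a)|\le C\sqrt\zeta$. Tildes denote the same objects computed from $\boldsymbol\sigma$ on the same past. The two teams have the same $\bar p$.

Under $Q$, each coordinate of $N\bar u$ is a martingale over the moves, starting at zero, with increments bounded by $1/\beta$. Azuma's inequality and Lemma 2(b) give
$$P(|\bar u(j)|>s)\le\min\{1,2e^{C-Ns^2/C}\}.$$
For each fixed $\boldsymbol\sigma$, the same argument applies to the tilde version of $\bar u$. Integrating the tails gives
$$\mathbb E\|\bar u\|_4^4+\mathbb E\zeta^2+\mathbb E\widetilde\zeta^{\,2}\le C/N^2.\tag{10}$$

*Step 3: comparing the predictions.* Set $\Delta=f-\widetilde f$ and
$$D(\tau)=\frac1N\sum_i(\Gamma-\widetilde\Gamma)(\tau,\tau_i)\,(1-f(\tau_i)).$$
Subtracting the two identities given by Lemma 2(c) yields
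$$\Delta(\tau)=-D(\tau)+\frac1N\sum_i\widetilde\Gamma(\tau,\tau_i)\Delta(\tau_i)+O(\zeta+\widetilde\zeta).$$
If $\widetilde\zeta\le\beta^6/64$, then Lemma 2(d) lets us solve this system at $\tau_1,\dots,\tau_n$ and substitute back. We obtain
$$\Delta(\tau)^2\le C\Big(D(\tau)^2+\frac1N\sum_iD(\tau_i)^2+\zeta^2+\widetilde\zeta^{\,2}\Big).\tag{11}$$
If $\widetilde\zeta>\beta^6/64$, then (11) holds because $|\Delta|\le1/\beta$.

*Step 4: the sampling error.* We claim that, for every $\tau$ determined by the past,
$$\mathbb E D(\tau)^2\le C/(NK).\tag{12}$$
Put
$$e_\tau(k)=\frac{\sigma_k[\tau]-\pi_{j_k}[\tau]}{\bar\pi[\tau]},\qquad y=\frac1N\sum_i(1-f(\tau_i))u_{\tau_i},\qquad z(k)=\frac1N\sum_i(1-f(\tau_i))e_{\tau_i}(k).$$
On group $k$, the vector $\widetilde u_\tau$ equals $u_\tau(j_k)+e_\tau(k)$. Hence $D(\tau)=D_1-D_2-D_3$, where
$$D_1=\langle u_\tau,y\rangle-\sum_k\omega_ku_\tau(j_k)y(j_k),\qquad D_2=\sum_k\omega_ke_\tau(k)y(j_k),$$
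$$D_3=\sum_k\omega_k\big(u_\tau(j_k)+e_\tau(k)\big)z(k).$$
By (10), $\mathbb E\|y\|_4^2\le C/N$.

First condition on the trajectory. Then $D_1$ is a centered sum of independent terms, with variance at most $C\|y\|_2^2/K$.

Next, $D_2^2\le XY$, where $X=\sum_k\omega_ke_\tau(k)^2$ and $Y=\sum_k\omega_ky(j_k)^2$. We have $X\le C$ and $\mathbb EX\le C/K$. Also $\mathbb EY=\|y\|_2^2$ and $\operatorname{Var}Y\le2\|y\|_4^4/K$. Therefore
$$\mathbb E[XY]\le\mathbb EX\,\mathbb EY+\sqrt{\mathbb EX^2\operatorname{Var}Y}\le C\|y\|_4^2/K.$$
Averaging over the trajectory shows that $D_1$ and $D_2$ satisfy (12).

Finally, $D_3^2\le C\sum_k\omega_kz(k)^2$. The part of $z$ containing $f$ contributes at most $C\,\mathbb E\zeta/K\le C/(NK)$ in expectation. It remains to show that $S(k)=\sum_ie_{\tau_i}(k)$ satisfies
$$\mathbb E\sum_k\omega_kS(k)^2\le CN/K.$$

Let $\xi_s(k,a)$ be the increment of $S(k)$ if move $s$ is the action $a$. The plan identities give $\sum_a\bar p_s(a)\xi_s(k,a)=0$. Given the trajectory, Proposition 3 bounds the expectation of
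$$V=\sum_{s,a,k}\omega_k\xi_s(k,a)^2$$
by $CN/K$. For fixed $\boldsymbol\sigma$, decompose $S(k)$ under $P$ into a martingale and the drift
$$\sum_{s,a}(p_s(a)-\bar p_s(a))\xi_s(k,a).$$
The martingales have weighted second moment at most $\mathbb EV$. By Cauchy–Schwarz and (9), the weighted squared drift is at most $CV\sum_s\zeta_s$. Averaging first over $\boldsymbol\sigma$ and then using (10) bounds its expectation by $CN/K$. This proves (12).

*Step 5: summation.* By (9)–(12) and $K\le N$, every move satisfies
$$\mathbb E\sum_a\frac{(p(a)-\widetilde p(a))^2}{\widetilde p(a)}\le\frac C{NK}.$$
The environment has the same conditional laws under $P$ and $\widetilde P$. The chain rule and $\mathrm{KL}\le\chi^2$ now give $\mathbb E\,\mathrm{KL}(P\|\widetilde P)\le C/K$. ∎

### C.3 Sample complexity

**Proof of Theorem 3.** Here constants may depend on all the fixed parameters. Median elimination finds an $\varepsilon/2$-optimal arm among $M$ arms with rewards in $[0,1]$, using $O(M/\varepsilon^2)$ pulls, with probability $2/3$ (Even-Dar et al., 2006). So the upper bound only requires a short list that contains an $\varepsilon/2$-optimal team.

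We have $\mathrm{Inf}_{\delta/2}\le L/\sqrt N$. If this ratio is below a small constant, then $N$ is large, and Theorem 1 gives $\mathrm{Gap}_\delta\le\varepsilon/4$. An $\varepsilon/(4L)$-net of shared policies is then such a list, and it has size $O(L^d)$.

Otherwise $\sqrt N=O(L)$. Partition $\Pi_\delta$ into $M_0=O(1)$ coarse cells of diameter at most $\varepsilon'$. Partition it also into $O(N^{d/2})$ fine cells of diameter at most $\varepsilon'/\sqrt N$. Classify a team by the fine cell of its average and by its fractions of agents in the coarse cells, rounded down to multiples of $\varepsilon'/M_0$. After reordering the agents, (5) shows that two teams in one class have returns within $O(\varepsilon')$. For a small constant $\varepsilon'$, one representative per class gives a list of size $O(N^{d/2})$.

For the lower bound, let all observations be independent and uniform. A policy $\pi$ then generates the trajectory law $p_\pi=|\mathcal O|^{-H}\pi$. Put $\lambda=c\min\{L,\sqrt N\}$ for a small constant $c$. Choose $M=\Omega(\lambda^d)$ policies in $\Pi_\delta$ whose laws are more than $2/\lambda$ apart in $\ell_1$. For each of them, define
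$$R_\pi=(1-\lambda\|\hat p-p_\pi\|_1)_+,$$
where $\hat p$ is the empirical law of the $N$ local trajectories.

These rewards have disjoint supports. Coupling the agents' trajectories shows that each shared return is $O(\lambda)$-Lipschitz, hence $L$-Lipschitz. Sharing $\pi$ earns $1-O(\lambda/\sqrt N)\ge0.9$ under $R_\pi$. So any team is $\varepsilon$-optimal for at most one of these rewards.

Run a learner for $T$ episodes with zero reward. It meets at most $T$ supports. Its run under $R_\pi$ is identical until it meets the support of $R_\pi$. Hence its success probabilities over the $M$ instances sum to at most $T+1$, and $T\ge2M/3-1$. ∎

## D Proofs in Section 5

**Proof of Theorem 4, part 1.** Constants may depend on $\delta$. Let $\mathcal A=\{\pm1\}$ and $\lambda=1-2\delta$. Let $\mathcal O=\{0,1\}^N$, with the product measure of mean $1/3$. A policy in $\Pi_\delta$ is a function $f:\mathcal O\to[0,1]$, with mean action $\lambda(2f-1)$. The *reference team* has $f_i(x)=x_i$.

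A *noisy copy* of $x$ resamples each coordinate independently with probability $1/2$. Let $Tf(x)$ be the mean of $f$ on a noisy copy. The environment chooses one of two invariant tests with equal probability.

- All agents see the same random $x$. The reward is $1-\frac12\big|\frac1N\sum_ia_i+\frac\lambda3\big|$.
- The environment draws independent $z^+,z^-$ and independent hidden fair signs $s_i$. Agent $i$ sees its own noisy copy of $z^{s_i}$. The reward is the indicator of
$$\Big|\sum_is_ia_i-\frac\lambda2\sum_j(z_j^+-z_j^-)\Big|\le2\sqrt N.$$

For a policy $f$, let $\mu=\mathbb Ef$. Let $W_1$ and $W_{>1}$ be its Fourier weights at degree one and above degree one. Define
$$\Delta(f)=(\mu-\tfrac13)^2+\mathbb Ef(1-f)+W_{>1}.$$
Then $W_1=\frac29+\frac13(\mu-\frac13)-\Delta(f)$. Consequently,
$$4\operatorname{Var}(Tf)\le W_1+\tfrac14W_{>1}\le\tfrac29+\tfrac13(\mu-\tfrac13)-\tfrac34\Delta(f).\tag{13}$$
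For a team, put $M=\mathbb E|\frac1N\sum_if_i-\frac13|$ and $\bar\Delta=\frac1N\sum_i\Delta(f_i)$.

In the first test, the team earns at most $1-\lambda M$, by Jensen's inequality. The reference team earns $1-O(N^{-1/2})$.

In the second test, condition on $z^\pm$. The variables $s_ia_i$ are independent, with average variance
$$v=1-\frac{\lambda^2}N\sum_i(Tf_i(z^+)-Tf_i(z^-))^2\in[1-\lambda^2,1].$$
By the Berry–Esseen theorem, the conditional reward is at most $g(v)+O(N^{-1/2})$, where $g(v)=\Pr(|\mathcal N(0,v)|\le2)$. The reference team has the correct conditional mean, and its $v$ concentrates at $v^*=1-\lambda^2/9$. So it earns $g(v^*)-O(N^{-1/2})$.

On $(0,1]$, the function $g$ is concave and $-1<g'<0$. By (13), $\mathbb Ev-v^*\ge\frac{\lambda^2}2(\frac34\bar\Delta-\frac13M)$. Bound $g$ by its tangent at $v^*$ and combine the two tests. The reference team is better by at least
$$c(M+\bar\Delta)-C/\sqrt N.\tag{14}$$

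It remains to show that $M+\bar\Delta\ge c/\sqrt K$. We use the fact that polynomials $q$ of degree at most two on this product space satisfy $\|q\|_2\le C\|q\|_1$ (O'Donnell, 2014, Chapter 10).

We claim that every $f$ has a coordinate $j$ with $\mathbb E|f-x_j|\le C\Delta(f)$. We may assume that $\Delta=\Delta(f)$ is small, so that $W_1\ge1/9$. Let $l$ be the part of $f$ of degree at most one, and let $c_j$ be its degree-one Fourier coefficients. The identity
$$l^2-l=(l-f)(l+f-1)-f(1-f)$$
gives $\|l^2-l\|_1\le3\sqrt\Delta$. Its degree-two coefficients are $2c_ic_j$, so $\sum_{i\ne j}c_i^2c_j^2\le C\Delta$. Hence $W_1-c_j^2\le C\Delta$ for the largest $|c_j|$.

For this $j$, let $h=\mathbb E[f\mid x_j]$. Then
$$\mathbb Eh(1-h)=\mathbb Ef(1-f)+\|f-h\|_2^2\le C\Delta.$$
So both values of $h$ are within $C\Delta$ of $\{0,1\}$. Since $\mu$ is near $1/3$, we must have $h(0)\le C\Delta$ and $1-h(1)\le C\Delta$. This proves the claim.

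A team with $K$ roles thus selects coordinates $j(i)$ that take at most $K$ values, and
$$\Big\|\frac1N\sum_ix_{j(i)}-\frac13\Big\|_1\le M+C\bar\Delta.$$
The polynomial on the left has degree one and variance at least $2/(9K)$. Its $L^1$ norm is therefore at least $c/\sqrt K$. Substituting in (14) completes the proof. ∎

**Proof of Theorem 4, part 2.** Let $\mathcal A=\{0,1\}$. The environment draws two uniform questions, $j\in[N]$ and $x\in\{0,1\}^N$. Each agent receives them in an independent random order, each for $H/2$ consecutive steps. Its answer to a question is $1$ if more than half of its actions on that question are $1$, and is $0$ otherwise. The team wins if exactly one agent answers $1$ to $j$, and that agent answers $x_j$ to $x$. This environment is invariant.

Let agent $i$ aim to answer $\mathbf 1\{i=j\}$ and $x_i$, playing the intended bit with probability $1-\delta$ at each step. Each answer is wrong with probability at most $(4\delta)^{H/4}$. So this team wins with probability at least $1-2N(4\delta)^{H/4}$.

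Now take any team with at most $K$ roles. Let $p_i(j)$ and $f_i(x)$ be the probabilities that agent $i$ answers $1$ when the respective question comes first. Choose $i(j)$ to maximize $p_i(j)$, and put $e(j,x)=|f_{i(j)}(x)-x_j|$. Let $\varphi$ be the failure probability given $(j,x)$. We claim that $\varphi\ge e/4$. We may assume $\varphi<1/4$.

Given $(j,x)$, the answers to $j$ are independent bits, with means $q_i$. Given the other answers, at most one value of bit $i$ permits a win. Hence $\min\{q_i,1-q_i\}\le\varphi$ for every $i$. If all $q_i$ were at most $1/2$, the sum would be odd with probability at most $1/2$. If two exceeded $3/4$, the team would fail with probability above $9/16$. So exactly one $q_i$ is at least $1-\varphi$, and the others are at most $\varphi$.

Since $2q_i-1\le p_i(j)\le2q_i$, this agent is $i(j)$. With probability $e/2$ it receives $x$ first and answers incorrectly. If it also answers $1$ to $j$, the team loses. Thus $\varphi\ge e/2-\varphi$, which proves the claim.

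Finally, $\mathbb E_xe(j,x)=\frac12(1-b_{i(j),j})$, where $b_{ij}=\mathbb E(2f_i-1)(2x_j-1)$. Bessel's inequality gives $\sum_jb_{ij}^2\le1$ for each role. Hence $\frac1N\sum_j|b_{i(j),j}|\le\sqrt{K/N}$, and the team fails with probability at least $\frac18(1-\sqrt{K/N})$. ∎
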